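\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Counting at the Last Violation: A Short Proof of Risk Control for Conformal Adaptive Risk Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trust mask tells the user of a super-resolved field which pixels to rely on, but a mask threshold fixed in advance can fail when the data drift. Conformal Adaptive Risk Masking (CARM), due to Zhang et al., adapts the threshold by averaging experts driven by delayed, windowed feedback. Its main theorem bounds the time-averaged risk by $\alpha+O(1/T)$ for any aggregation weights, provided the smallest threshold is safe. The existing proof takes five steps and centers on a uniform bound for the internal states. We give a one-paragraph proof that needs no such bound. On the day of the last violation some expert still has a positive target, and this single inequality limits the number of violations. The constant is explicit and does not depend on the number of experts. The original paper specifies CARM differently in its main text and in its appendix. We prove the theorem under the conventions declared in the appendix, and show that it is false under every other combination of the conflicting conventions, including that of the main text.
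\end{abstract}

\section{Introduction}

Super-resolved satellite fields are useful for science only where the reconstruction is accurate. Conformal risk control~\cite{crc} allows an uncertainty map to be thresholded into a trust mask with a guarantee on its expected distortion~\cite{cmc}. That guarantee needs exchangeable data, which geophysical streams rarely supply. Zhang et al.~\cite{carm} therefore introduced CARM, which recalibrates the threshold online and, as in~\cite{agaci}, combines several step sizes. Their main result controls the long-run average risk without a model for the data.

The standard proof of such results is due to Gibbs and Cand\`es~\cite{aci}: show that the controller's state remains bounded, then telescope its update. Related guarantees cover general losses~\cite{rolling} and integral controllers~\cite{pid}. The closest general result is that of Lekeufack et al.~\cite{cdt}, who assume that a safe decision exists and bound the state from below by a first-passage contradiction. Delayed feedback has been handled for integral controllers~\cite{wh}, by splitting the recursion into interleaved undelayed ones~\cite{eb}, and for bounded variable delays~\cite{ws}. These results concern one controller that receives each loss once, whereas CARM averages several controllers that receive each violation over a whole window. The only proof for CARM that we know is the one in~\cite{carm}, and it follows the standard route.

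We show that the state bound can be omitted. It suffices to read the update on one day, that of the last violation, because the sign of a state is then already known. Passing to a last time is a familiar device. Tu and Giesecke use a last crossing time to bound a delayed conformal level~\cite[Prop.~B.15]{tg}, and~\cite[App.~D.2]{autonomy} evaluates a budget condition at a controller's last action. Viewing the state as a budget also recalls traffic regulators in networks~\cite{cruz}. Our point is that for CARM this device handles the delay, the window and the aggregation together.

This paper makes three contributions:
\begin{enumerate}
\item We prove the CARM theorem by one counting inequality, without an auxiliary lemma or any cited result.
\item We recover from the same inequality the per-expert bound that ends the proof in~\cite{carm}, with an improved constant.
\item We determine exactly which of the conflicting specifications of CARM satisfies the stated theorem.
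\end{enumerate}

\section{Problem Setup and Motivation}
\label{sec:setup}

We keep the notation of~\cite{carm}. On day $t$, each pixel $p$ has an uncertainty score $U_t(p)$ and a distortion $\tilde e_t(p)\in[0,1]$. A threshold $\tau$ has risk
\begin{equation}
\label{eq:risk}
r_t(\tau)=\max\{\tilde e_t(p):U_t(p)\le\tau\},
\end{equation}
with $\max\emptyset=0$. Thus $r_t$ is nondecreasing with values in $[0,1]$. The sequence $(r_t)$ is otherwise arbitrary. The user chooses $\alpha\in(0,1)$, and we put
\[
\alpha'=1-\sqrt{1-\alpha},\quad\text{so that}\quad \alpha'(2-\alpha')=\alpha .
\]

Fix a delay $d\ge0$ and a window length $w\ge1$, and let $n=w+d$. The feedback used on day $t$ comes from the buffer
\[
\mathcal B_t=\{t-n+1,\dots,t-d\}.
\]
Indices $j\le0$ refer to arbitrary warm-start records. Let $\mathcal G$ be a finite grid with least element $\tau_{\min}$. The candidates on day $t$ form a set $\mathcal G_t\subseteq\mathcal G$. It contains $\tau_{\min}$, which~\cite{carm} treats as attainable every day.

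CARM runs at a \emph{working level} $a\in(0,1)$. Let $\hat q_t(\tau)$ be the fraction of the matured records $j$ in use on day $t$ for which $r_j(\tau)>a$. The function $\hat q_t$ is nonnegative and nondecreasing. Expert $k\in\{1,\dots,K\}$ has a step size $\eta_k>0$ and an internal target that starts at $\alpha_1^{e,(k)}=a$. For $t\ge1$,
\begin{align}
\tau_t^{(k)}&\in\arg\min_{\tau\in\mathcal G_t}
\bigl|\hat q_t(\tau)-\alpha_t^{e,(k)}\bigr|,
\label{eq:select}\\
\tau_t&=\sum_{k=1}^K\omega_t^{(k)}\tau_t^{(k)},
\label{eq:deploy}\\
\alpha_{t+1}^{e,(k)}&=\alpha_t^{e,(k)}+\eta_k\bigl(a-\bar v_t^{(k)}\bigr).
\label{eq:update}
\end{align}
The weights $\omega_t^{(k)}$ are nonnegative, sum to one, and may depend on the data in any way. Ties in \eqref{eq:select} go either \emph{down}, to the smallest minimizer, or \emph{up}, to the largest. The feedback is either \emph{shared},
\begin{equation}
\label{eq:shared}
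\bar v_t^{(k)}=\bar v_t:=\frac1w\sum_{j\in\mathcal B_t}\mathbf 1\{r_j(\tau_j)>a\},
\end{equation}
or \emph{per-expert}, meaning that $\tau_j^{(k)}$ replaces $\tau_j$ in this sum.

The level, the tie rule and the feedback are not fixed consistently in~\cite{carm}, as Table~\ref{tab:versions} records. The appendix there works at level $\alpha'$ and declares unprojected states, shared feedback and downward ties to be essential. We take this as the meaning of its theorem. Section~\ref{sec:ablation} shows that no other combination is possible.

\begin{table}[t]
\centering
\caption{Specifications of CARM in~\cite{carm}. A dagger marks the additional use of a safe fallback; $a_K$ is defined in Theorem~\ref{thm:fallback}.}
\label{tab:versions}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lllll}
\toprule
Location in~\cite{carm} & Level & Ties & Feedback & Status here\\
\midrule
Appendix, conventions & $\alpha'$ & down & shared & Thm.~\ref{thm:main}\\
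Appendix, first Step 2 & $\alpha'$ & up$^\dagger$ & shared & Thm.~\ref{thm:fallback}(i)\\
Appendix, other steps & $a_K$ & up$^\dagger$ & per-expert & Thm.~\ref{thm:fallback}(ii)\\
Section III & $\alpha$ & up & per-expert & false, Prop.~\ref{prop:fail}\\
\bottomrule
\end{tabular}
\end{table}

The difficulty in the standard proof comes from the delay. A target continues to fall after its expert has become safe, since earlier violations are still passing through the buffer. To telescope \eqref{eq:update} up to the horizon $T$, one must bound this overshoot. In~\cite{carm} this is done by taking the first day on which a proposed bound fails, tracing the state back $n$ days, and showing that the buffer must then hold no violation. A second pass over the window converts the state bound into a violation count. This suggests stopping the sum on a day when there is no overshoot to bound.

\section{Our method}
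\label{sec:method}

Call day $t$ a \emph{violation} if $r_t(\tau_t)>a$, and regard $\alpha_t^{e,(k)}/\eta_k$ as a balance. Under shared feedback the balance gains $a$ each day. It loses one unit per violation, and this unit is paid in full within $n$ days. A violation can occur only while some balance is positive. On the day of the last violation, that balance has already paid for all but at most $n$ of the violations, so there are at most $aT+O(1)$ of them. What the balance does afterwards does not matter.

To state the result, let
\[
C_k=\frac{a}{\eta_k}+n-a,\qquad C=\max_k C_k .
\]

\begin{theorem}[Average risk control; Theorem 1 of~\cite{carm}]
\label{thm:main}
Run CARM at level $a=\alpha'$ with shared feedback and downward ties. If $r_t(\tau_{\min})\le\alpha'$ for all $t\ge1$, then for any weights and every $T\ge1$,
\begin{equation}
\label{eq:main}
\frac1T\sum_{t=1}^T r_t(\tau_t)\le\alpha+\frac{(1-\alpha')C}{T}.
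\end{equation}
In particular, the upper limit of the average risk is at most $\alpha$.
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. Two elementary observations in it also appear in~\cite{carm}: experts with nonpositive targets all make the same proposal, and a violation count bounds the total risk. The counting inequality between them replaces the rest of the original argument.

The same proof covers the other two rows of Table~\ref{tab:versions} that come from the appendix of~\cite{carm}. For a nonpositive target, \eqref{eq:select} minimizes $\hat q_t$, so it returns a \emph{fallback} $\tau_t^{\mathrm{fb}}$ that does not depend on the target. The steps in~\cite{carm} take this fallback to be safe, citing an assumption (A4) that as printed only defines it. We make the hypothesis explicit.

\begin{theorem}[Safe fallback]
\label{thm:fallback}
Run CARM at any level $a\in(0,1)$, with either tie rule and any weights. Suppose that $r_t(\tau_t^{\mathrm{fb}})\le a$ for all $t\ge1$. Then $T^{-1}\sum_{t=1}^T r_t(\tau_t)$ is at most
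\begin{enumerate}
\item[(i)] $a(2-a)+(1-a)C/T$ under shared feedback;
\item[(ii)] $a+Ka(1-a)+(1-a)\sum_kC_k/T$ under per-expert feedback.
\end{enumerate}
The bound in (ii) tends to $\alpha$ when $a$ is the smaller root $a_K$ of $Ka^2-(K+1)a+\alpha=0$.
\end{theorem}

Part (ii) is the final bound in~\cite{carm}, with each expert's constant reduced by $(n-1)(1-a)$. The proof is in Appendix~\ref{app:fallback}.

\section{Ablation Studies}
\label{sec:ablation}

\subsection{Problem Setting}

We now check that the conventions in Theorem~\ref{thm:main} give up no generality. Two levels ($\alpha$ and $\alpha'$), two tie rules and two kinds of feedback make eight versions of CARM. We test the remaining seven on explicit streams for which the risk can be bounded by hand. Throughout, $\mathcal G_t=\mathcal G$ and $\hat q_t$ is computed over $\mathcal B_t$.

\subsection{Main Results}

\begin{proposition}[Each convention is needed]
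\label{prop:fail}
In each of the following cases there is an instance with $r_t(\tau_{\min})\le\alpha'$ for all $t$ on which the average risk has lower limit greater than $\alpha$:
\begin{enumerate}
\item[(a)] level $\alpha$, with either tie rule and either feedback;
\item[(b)] upward ties, with either level and either feedback;
\item[(c)] per-expert feedback at level $\alpha'$, with either tie rule.
\end{enumerate}
\end{proposition}

The instances are given in Appendix~\ref{app:fail}.

\textbf{Effect of the working level.}
At $a=\alpha=0.1$, the average risk can tend to $0.19$. Read with $\alpha=0.19$ and $\alpha'=0.1$, the same instance shows that the limit in Theorem~\ref{thm:main} is attained.

\textbf{Effect of the tie rule.}
With upward ties, an expert never goes below the largest candidate that was safe throughout the buffer, however negative its target becomes. A steady drift defeats this rule. With the window, delay and grid size used in~\cite{carm}, the long-run risk can exceed $0.67$ at $\alpha=0.1$, for any step sizes and weights.

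\textbf{Effect of the feedback signal.}
Liu et al.~\cite{pidexpert} note that the errors of an averaged threshold are not the average of the experts' errors. Here the experts can take turns to violate, even on a constant stream. Our instance attains the limit in Theorem~\ref{thm:fallback}(ii) for $K=2,3,4$, so the factor $K$ there cannot be dropped.

\section{Conclusion}

The average risk guarantee of CARM follows from the sign of one internal target on one day. No bound on the trajectory of the states is needed, and the delay and window enter only through the last $n$ days before the final violation. Under the stated hypothesis, the guarantee requires level $\alpha'$, shared feedback and downward ties, so it does not apply to the algorithm printed in the main text of~\cite{carm}. Our counterexamples are worst-case streams and do not contradict the experiments reported there. Like the original theorem, ours gives no lower bound on the trusted area, which may be very small on days when $\tau_{\min}$ is deployed.

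\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $N$ be the number of violations among days $1,\dots,T$. If $N>0$, let $t$ be the last of them. An expert with a nonpositive target minimizes the nondecreasing function $\hat q_t\ge0$ in \eqref{eq:select}, and so proposes $\tau_{\min}$. Since $t$ is a violation, $\tau_t\ne\tau_{\min}$, and hence some expert $k$ has $\alpha_t^{e,(k)}>0$. A violation on a day $j$ with $1\le j\le t-n$ contributes $1/w$ to each of the $w$ terms $\bar v_{j+d},\dots,\bar v_{j+n-1}$, and so contributes $1$ to $\sum_{s=1}^{t-1}\bar v_s$. There are at least $N-n$ such days. Summing \eqref{eq:update} therefore gives
\begin{equation}
\label{eq:count}
\begin{aligned}
0<\frac{\alpha_t^{e,(k)}}{\eta_k}
&=\frac a{\eta_k}+a(t-1)-\sum_{s=1}^{t-1}\bar v_s\\
&\le\frac a{\eta_k}+a(T-1)-(N-n).
\end{aligned}
\end{equation}
Thus $N\le aT+C$, which also holds if $N=0$. The risk is at most $1$ on a violation and at most $a$ on any other day, so
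\[
\sum_{s=1}^T r_s(\tau_s)\le aT+(1-a)N\le a(2-a)T+(1-a)C .
\]
For $a=\alpha'$ we have $a(2-a)=\alpha$, and this is \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fallback}}
\label{app:fallback}

\begin{proof}
For (i), repeat Appendix~\ref{app:main} with $\tau_t^{\mathrm{fb}}$ in place of $\tau_{\min}$, omitting the last sentence.

For (ii), each expert evolves as a one-expert copy of CARM with shared feedback. By \eqref{eq:count}, its proposal has risk above $a$ on at most $aT+C_k$ of the first $T$ days. We finish with the union bound used in~\cite{carm}. Since $\tau_t\le\max_k\tau_t^{(k)}$ and $r_t$ is nondecreasing, every violation is such a day for some expert. Hence $N\le KaT+\sum_kC_k$, and the total risk is again at most $aT+(1-a)N$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fail}}
\label{app:fail}

\begin{proof}
We define $r_t$ on $[0,\infty)$ for every integer $t$, which includes the warm-start days. Each $r_t$ is a nondecreasing right-continuous step function. It has the form \eqref{eq:risk}: take one pixel for each step, with the left endpoint of the step as its score and the height as its distortion. In all cases $\tau_{\min}=0$.

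\emph{Case (a) (level $\alpha$).}
Take $a=\alpha=0.1$, $w=60$, $d=7$ and $\mathcal G=\{0,1\}$. Put $r_t(\tau)=0$ for $\tau<1$. For $\tau\ge1$, put $r_t(\tau)=1$ if $10$ divides $t$, and $r_t(\tau)=0.1$ otherwise. Every buffer contains exactly six multiples of $10$. Hence $\hat q_t(0)=0$, $\hat q_t(1)=0.1$, and $\bar v_t^{(k)}\le0.1$ under either feedback. By \eqref{eq:update}, no target falls below $0.1$, so $1$ is always the unique minimizer in \eqref{eq:select}. The average risk tends to $0.1\cdot1+0.9\cdot0.1=0.19$.

\emph{Case (b) (upward ties).}
Take $\alpha=0.1$, $w=60$, $d=7$ and $\mathcal G=\{0,1,\dots,200\}$. Let $m_t\in\{0,\dots,200\}$ be the residue of $t$ modulo $201$, and put
\[
r_t(\tau)=\mathbf 1\{\tau\ge201-m_t\}.
\]
Then $r_t(0)=0$. Suppose that $m_t\ge66$. Every $j\in\mathcal B_t=\{t-66,\dots,t-7\}$ has $m_j<m_t$, so $\hat q_t$ vanishes at the candidate $201-m_t$ and at all smaller ones. These candidates are tied in \eqref{eq:select} whatever the target is. Every proposal is therefore at least $201-m_t$, and so is $\tau_t$. Thus $r_t(\tau_t)=1$ on at least $135$ of every $201$ consecutive days, and $135/201>0.67$.

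\emph{Case (c) (per-expert feedback).}
Take $\alpha=7/16$, so that $a=\alpha'=1/4$. Let $w=d=1$, $\mathcal G=\{0,1\}$, $K\in\{2,3,4\}$ and $\eta_k=2/(4k-1)$, with warm start $\tau_0^{(k)}=0$ and uniform weights. On every day, put $r_t(\tau)=1/4$ for $\tau<0.01$ and $r_t(\tau)=1$ otherwise. Then $\hat q_t(0)=0$ and $\hat q_t(1)=1$, so an expert proposes $1$ when its target is above $1/2$ and $0$ when it is below.

Fix $k$ and let $x_t=(4\alpha_t^{e,(k)}-1)/\eta_k$. By \eqref{eq:update},
\[
x_1=0,\qquad x_{t+1}=x_t+1-4\tau_{t-1}^{(k)},
\]
so $x_t$ is an integer. The target $1/2$ corresponds to $x_t=2k-\frac12$. Hence ties never occur, and $\tau_t^{(k)}=1$ exactly when $x_t\ge2k$. This first happens on day $2k+1$, and from then on $x_t-2k$ repeats the cycle
\[
0,\ 1,\ -2,\ -5,\ -4,\ -3,\ -2,\ -1 .
\]
So expert $k$ proposes $1$ exactly on the days $2k+1+8i$ and $2k+2+8i$, for $i\ge0$. These sets of days are disjoint for $k=1,\dots,4$. On each such day $\tau_t\ge1/K>0.01$, and on all other days $\tau_t=0$. Violations therefore have frequency $K/4$, and the average risk tends to
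\[
\frac14+\frac{3K}{16}=a+Ka(1-a)>\frac7{16}.
\]

The same holds with the exponential weights of~\cite{carm}. These are proportional to $\exp(-L^{(k)})$, where $L^{(k)}$ sums a fixed $[0,1]$-valued function of the matured risks of expert $k$. Each expert proposes $1$ exactly twice in each block $\{3+8i,\dots,10+8i\}$, so the sums $L^{(k)}$ differ by at most $2$. Every weight is then at least $e^{-2}/4>0.01$, and the violation days are unchanged.
\end{proof}

\end{document}
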